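\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\theoremstyle{remark}
\newtheorem{Example}{Example}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\M}{\mathcal M}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\C}{\mathcal C}
\newcommand{\HH}{\mathcal H}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Dependence Measures That Admit Partial Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 62H20; Secondary 62H05, 43A35}
\keywords{partial distance correlation, dissimilarity, positive definiteness, conditional independence, Markov operator}

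\begin{document}

\begin{abstract}
Partial distance correlation exists because squared distance covariance is an inner product. We determine what this property implies for an arbitrary real function of bivariate distributions, assuming neither continuity nor measurability. If its matrices of pairwise values are always positive semidefinite, then it is uniquely a sum of two such functions of the following kinds. The first is a series whose $k$th term is a covariance of centered, vector valued, $k$-point dissimilarities; distance covariance has $k=2$. The second vanishes on every regular distribution, that is, one with a density relative to the product of its margins, a compact conditional expectation operator, and a connectivity property. Nonsingular normal distributions are regular, and among distributions with such a density the class cannot be enlarged. For variables with a common margin, we deduce which inner products give zero partial correlation under conditional independence. On regular distributions they are constant or, for a finitely supported margin, powers of a determinant. We also show that every inner product measure can be estimated at rate $n^{-1/2}$ when the margins are known, the density is bounded, and the maximal correlation is less than one.
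\end{abstract}

\maketitle

\section{Introduction}\label{S1}

The squared distance covariance of random vectors $X$ and $Y$ with finite first moments is
\begin{equation}\label{dcov}
\mathcal V^2(X,Y)=E[A_X(X,X')\,B_Y(Y,Y')],
\end{equation}
where $(X',Y')$ is an independent copy of $(X,Y)$, and $A_X,B_Y$ are the double centered distance functions. It vanishes exactly under independence \cite{srb07,lyons}. Sz\'ekely and Rizzo \cite{sr14} read (\ref{dcov}) as an inner product and projected away the vector belonging to a third variable $Z$. With $\kappa=\mathcal V^2$, their partial distance covariance is
\begin{equation}\label{partial}
\kappa(X,Y;Z)=\kappa(X,Y)-\frac{\kappa(X,Z)\,\kappa(Y,Z)}{\kappa(Z,Z)} .
\end{equation}
They also found that (\ref{partial}) need not vanish when $X$ and $Y$ are conditionally independent given $Z$. This leaves two questions. Which measures of dependence can be partialled by projection? Does any of them respect conditional independence?

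Projection is available exactly when all matrices $(\kappa(X_i,X_j))$ are Gram matrices. We then say that $\kappa$ is of \emph{positive type}. This condition mentions no distances, kernels or expectations. Our main result, Theorem \ref{T:main}, shows that it nevertheless forces a formula like (\ref{dcov}). On all \emph{regular} distributions (Definition \ref{D:regular}),
\begin{equation}\label{series}
\kappa(X,Y)=\sum_{k=0}^\infty E\,\big\la h_k^\mu(X_1,\dots,X_k),\,h_k^\nu(Y_1,\dots,Y_k)\big\ra .
\end{equation}
Here the $(X_i,Y_i)$ are independent copies of $(X,Y)$, and $h^\mu_k$ is a centered, vector valued $k$-point dissimilarity that depends only on the distribution $\mu$ of $X$.

There are two difficulties. First, $\kappa$ is an arbitrary function, so there is initially nothing to differentiate or approximate. Second, (\ref{series}) is false without a restriction on the distribution. The probability $P(X=Y)$ and the coefficient of tail dependence are of positive type, and for continuous variables neither is such a series. Our restriction is exact among distributions with a density relative to the product of their margins: at each one that is not regular, the representation fails for some $\kappa$ (Theorem \ref{T:sharp}).

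The proof begins by mixing a distribution with the product of its margins. This operation acts as a semigroup on a Hilbert space built from $\kappa$, and positivity forces the generator to have integer spectrum. The eigenspace for $k$ yields the $k$th term of (\ref{series}). Two further arguments show that what is left over vanishes on regular distributions.

The representation answers the second question for variables with a common margin. Apart from coefficients that are constant on regular distributions, (\ref{partial}) can always vanish under conditional independence only if the margin has finite support and $\kappa$ is, on regular distributions, a power of a determinant (Theorem \ref{T:ci}). Theorem \ref{T:aug} treats the variant in which $Z$ is joined to both arguments.

Section \ref{S2} gives definitions and earlier work, and Section \ref{S3} develops the representation. Partial coefficients and estimation are treated in Section \ref{S4}, and examples in Section \ref{S5}. Section \ref{S6} is a summary. The longer proofs are in Appendix \ref{App}.

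\section{Background}\label{S2}

\subsection{Notation}
The letters $\lambda,\mu,\nu$ denote Borel probability measures on Polish spaces. Hilbert spaces are real. We write $L_0^2(\mu)$ for the square integrable functions of mean zero, and $\B(\mu)$ for the bounded ones among them. The operator $\varphi\mapsto\la\varphi,f\ra g$ is written $gf^*$, and $P_V$ is the orthogonal projection onto $V$.

A joint distribution $\theta$ of $(X,Y)$ with margins $\mu,\nu$ is a \emph{coupling}. Its \emph{density}, if there is one, is always taken relative to $\mu\otimes\nu$. We call $\theta$ \emph{minorized} if $\theta\ge\varepsilon\,\mu\otimes\nu$ for some $\varepsilon>0$. We identify $\theta$ with its \emph{Markov operator}
$$
T:L^2(\mu)\to L^2(\nu),\qquad (Tf)(y)=E[f(X)\mid Y=y].
$$
The restriction of $T$ to $L_0^2(\mu)$ is denoted $T^\circ$. It determines $T$, and $\varrho=\|T^\circ\|$ is the maximal correlation. The operator of an independent pair is denoted $\Pi$, so that $\Pi^\circ=0$.

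The adjoint $T^*$ belongs to $(Y,X)$. If $S$ and $T$ belong to $(X,Z)$ and $(Y,Z)$, and $X,Y$ are conditionally independent given $Z$, then $T^*S$ belongs to $(X,Y)$. Thus Markov operators are closed under adjoints, products and convex combinations. For fixed margins, weak convergence of couplings is the same as convergence in the weak operator topology. \emph{Continuity} always refers to this convergence, with the margins fixed.

\subsection{Coefficients of positive type}
Fix a nonempty set $\M$ of margins. It may consist of all distributions of random vectors with finite first moment, or, for measures based on copulas, of the uniform distribution alone.

\begin{Definition}
A coefficient is any real function $\kappa$ on the couplings of members of $\M$. Its values are written $\kappa(\theta)$, $\kappa(T)$ or $\kappa(X,Y)$. It is of positive type if $(\kappa(X_i,X_j))$ is symmetric and positive semidefinite for all $m$ and all jointly distributed $X_1,\dots,X_m$ with margins in $\M$.
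\end{Definition}

\begin{Definition}\label{D:series}
Let $K_0,K_1,\dots$ be Hilbert spaces. For each $\mu\in\M$ let
$$
h_k^\mu\in L_0^2(\mu)^{\otimes k}\otimes K_k\quad(k\ge0),\qquad \sum_k\|h_k^\mu\|^2<\infty .
$$
The coefficient defined by (\ref{series}) on all couplings is called a covariance series.
\end{Definition}

Thus $h_k^\mu$ is a square integrable $K_k$-valued function of $k$ points whose integral in each argument is zero. We call it a \emph{centered $k$-point dissimilarity}; no symmetry is required. For a bounded operator $A:L^2_0(\mu)\to L_0^2(\nu)$, put
\begin{equation}\label{kk}
\kappa_k(A)=\la A^{\otimes k}h_k^\mu,\,h_k^\nu\ra,
\end{equation}
where $A^{\otimes k}$ acts on the $k$ arguments. The $k$th term of (\ref{series}) is $\kappa_k(T^\circ)$. Each term is of positive type, is continuous, and is bounded by $\|h_k^\mu\|\|h_k^\nu\|$. Hence a covariance series is a continuous coefficient of positive type. Since $\B(\mu)$ is dense in $L_0^2(\mu)$,
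\begin{equation}\label{nonzero}
h_k^\mu\neq0\ \Longrightarrow\ \kappa_k(P_V)=\|P_V^{\otimes k}h_k^\mu\|^2>0
\end{equation}
for some finite dimensional $V\subset\B(\mu)$.

Covariances of scores attached to pairs of observations go back to Daniels \cite{daniels}. They include the distance and kernel measures of \cite{srb07,lyons,ssgf}. Earlier results on positivity concern particular families. Jakobsen \cite{jakobsen} showed that mutual information is not of positive type. Robertson \cite{robertson} characterized the $f$-informations of positive type on finite alphabets, and found that positivity forces $f$ to be analytic. Hofert and Koike \cite{hk} studied the matrices of transformed rank correlations.

The model for our theorem is Schoenberg's description \cite{schoenberg} of the functions that preserve positive semidefiniteness entrywise, from which Rudin \cite{rudin} removed the assumption of continuity. Arveson \cite{arveson} and Belti\c t\u a and Neeb \cite{bn} obtained power series for nonlinear completely positive functions on balls of involutive algebras. Those results do not apply directly, because for a nonatomic margin no negative multiple of the identity has the form $T^\circ$. Their terms are also abstract functionals, which need not be expectations.

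The closest result is Neretin's classification \cite{neretin} of the continuous representations of the group of measure preserving transformations and of the associated category of Markov operators. For a coefficient that is assumed continuous, on one nonatomic margin, (\ref{series}) can be deduced from his theory. What is new here, to our knowledge, is the representation under positivity alone, its exact domain, and its statistical consequences. Our proof does not use the results just listed.

\subsection{Regular distributions}
A \emph{$\theta$-chain} of length $l$ is a jointly distributed sequence $Z_0,\dots,Z_l$ whose terms are alternately of type 1, with distribution $\mu$, and of type 2, with distribution $\nu$. Any two neighbors, listed with type 1 first, must have joint distribution $\theta$. The chain may start with either type, and it need not be Markov. Its \emph{end law} is the distribution of $(Z_0,Z_l)$.

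\begin{Definition}\label{D:regular}
A coupling $\theta$ is linked if some $\theta$-chain of positive length, with both ends of type 1, has a minorized end law. It is regular if it has a density, its operator is compact, and it is linked.
\end{Definition}

A minorized coupling is linked, by the Markov chain of length two. A square integrable density gives a compact operator.

\begin{Lemma}\label{L:examples}
\begin{enumerate}
\item[(i)] A coupling with bounded density and $\varrho<1$ is regular.
\item[(ii)] A jointly normal pair of vectors with nonsingular joint covariance matrix is regular.
\item[(iii)] Couplings whose density is bounded and bounded away from zero are regular, and are dense among the couplings with the same margins.
\end{enumerate}
\end{Lemma}
The proof is in Appendix \ref{A1}.

\section{The representation theorem}\label{S3}

Until Theorem \ref{T:main}, $\kappa$ is a fixed coefficient of positive type.

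\subsection{The Hilbert space of a coefficient}

\begin{Lemma}\label{L:hilbert}
There are a Hilbert space $\HH(\lambda)$ for every $\lambda$, a contraction $\Gamma(T):\HH(\lambda)\to\HH(\lambda')$ for every Markov operator $T:L^2(\lambda)\to L^2(\lambda')$, and vectors $v_\mu\in\HH(\mu)$ for $\mu\in\M$, such that
$$
\Gamma(I)=I,\quad \Gamma(ST)=\Gamma(S)\Gamma(T),\quad \Gamma(T^*)=\Gamma(T)^*,\quad
\kappa(T)=\la\Gamma(T)v_\mu,v_\nu\ra .
$$
For any vectors $w_\mu\in\HH(\mu)$, the coefficient $\la\Gamma(T)w_\mu,w_\nu\ra$ is of positive type.
\end{Lemma}
See Appendix \ref{A2}. The measure $\lambda$ need not belong to $\M$. This allows us to use product spaces even when $\kappa$ is defined only for real variables.

\subsection{Decomposition by degree}
Let $\A(\lambda,\lambda')$ be the linear span of the operators $T^\circ$, with the norm
$$
\|A\|_\A=\inf\{c+c':\ A=cS^\circ-c'T^\circ,\ \ c,c'\ge0,\ \ S,T\text{ Markov}\}.
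$$

\begin{Lemma}\label{L:degree}
There are orthogonal decompositions $\HH(\lambda)=\HH_\infty(\lambda)\oplus\bigoplus_{k\ge0}\HH_k(\lambda)$, respected by every $\Gamma(T)$, with the following properties.
\begin{enumerate}
\item[(i)] On $\HH_\infty$, $\Gamma(T)=0$ whenever $T$ is minorized.
\item[(ii)] On $\HH_0$, $\Gamma(T)=\Gamma(\Pi)$ for all $T$.
\item[(iii)] For $1\le k<\infty$ there is a symmetric $k$-linear map $\Gamma[A_1,\dots,A_k]$ from $\A(\lambda,\lambda')^k$ to the bounded operators $\HH_k(\lambda)\to\HH_k(\lambda')$. It commutes with adjoints, satisfies $\Gamma[T^\circ,\dots,T^\circ]=\Gamma(T)$ on $\HH_k$, and obeys
\begin{align}
\Gamma[A_1,\dots,A_k]\,\Gamma[B_1,\dots,B_k]&=\frac1{k!}\sum_{\sigma}\Gamma[A_1B_{\sigma(1)},\dots,A_kB_{\sigma(k)}],\label{product}\\
\|\Gamma[A_1,\dots,A_k]\|&\le c_k\prod_{i=1}^k\|A_i^*A_i\|_\A^{1/2}.\label{cstar}
\end{align}
The sum is over permutations, and $c_k$ depends only on $k$.
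\end{enumerate}
\end{Lemma}
Lemma \ref{L:degree} is proved in Appendix \ref{A3}.

\subsection{Representation by dissimilarities}
Lemma \ref{L:degree} produces polynomials in the distribution. A polynomial need not come from a dissimilarity, as the linear coefficient $P(X=Y)$ shows. The next lemma extracts the part that does. A \emph{step density} is one that is constant on the cells of a product of two finite partitions.

\begin{Lemma}\label{L:kernel}
For $1\le k<\infty$ there are contractions $U:\HH_k(\lambda)\to L_0^2(\lambda)^{\otimes k}\otimes K_k$, with $K_k$ a Hilbert space not depending on $\lambda$, such that $U\Gamma(T)=(T^\circ)^{\otimes k}U$ for every Markov operator $T$. If $T$ has a step density, then
\begin{equation}\label{exact}
\Gamma(T)=U^*(T^\circ)^{\otimes k}U\quad\text{on }\HH_k .
\end{equation}
\end{Lemma}

\begin{Lemma}\label{L:compact}
Equation (\ref{exact}) holds for every compact Markov operator that has a density.
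\end{Lemma}

A compact $T$ need not be close to any step density in the norm $\|\cdot\|_\A$. We instead split the difference into two parts $R_1,R_2$ for which $R_i^*R_i$ is small in that norm, and apply (\ref{cstar}). The last lemma deals with $\HH_\infty$.

\begin{Lemma}\label{L:linked}
A coefficient of positive type that vanishes on all minorized couplings vanishes on all linked couplings.
\end{Lemma}

These three lemmas are proved in Appendices \ref{A4}--\ref{A6}. Together they give the main result.

\begin{thm}[Representation]\label{T:main}
A coefficient $\kappa$ is of positive type if and only if
$$
\kappa=\kappa^c+\kappa^s,
$$
where $\kappa^c$ is a covariance series, and $\kappa^s$ is of positive type and vanishes on every regular coupling. The two summands are unique. Moreover, $\kappa^s=0$ if and only if $\kappa$ is continuous.
\end{thm}

\begin{proof}
Such a sum is clearly of positive type. Conversely, let $v_{\mu,k}$ be the component of $v_\mu$ in $\HH_k(\mu)$.

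Let $K_0$ be the space $\HH_0$ of a one point space, and let $\Pi_\mu$ be the Markov operator from $L^2(\mu)$ to that one point space. Put $h_0^\mu=\Gamma(\Pi_\mu)v_{\mu,0}$. Since $\Pi=\Pi_\nu^*\Pi_\mu$, Lemma \ref{L:degree}(ii) gives $\la\Gamma(T)v_{\mu,0},v_{\nu,0}\ra=\la h_0^\mu,h_0^\nu\ra$. For $1\le k<\infty$ put $h_k^\mu=Uv_{\mu,k}$. Then
\begin{equation}\label{normsum}
\sum_k\|h_k^\mu\|^2\le\|v_\mu\|^2=\kappa(X,X),
\end{equation}
so these dissimilarities define a covariance series $\kappa^c$.

On $\HH_k$ let $Q=U^*U$, so that $0\le Q\le I$. Lemma \ref{L:kernel}, applied to $T$ and to $T^*$, gives
$$
Q\,\Gamma(T)=U^*(T^\circ)^{\otimes k}U=\Gamma(T)\,Q .
$$
Hence $(I-Q)^{1/2}$ also commutes with every $\Gamma(T)$, and
$$
\kappa^s(T):=\kappa(T)-\kappa^c(T)=\la\Gamma(T)w_\mu,w_\nu\ra,\qquad
w_\mu=v_{\mu,\infty}+\sum_{k\ge1}(I-Q)^{1/2}v_{\mu,k}.
$$
By Lemma \ref{L:hilbert}, $\kappa^s$ is of positive type.

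Let $T$ be regular. By Lemma \ref{L:compact}, $\Gamma(T)(I-Q)=0$ on $\HH_k$ for $1\le k<\infty$. The remaining term $\la\Gamma(T)v_{\mu,\infty},v_{\nu,\infty}\ra$ is a coefficient of positive type that vanishes on minorized couplings. It is therefore zero at $T$, by Lemma \ref{L:linked}.

Uniqueness and the last assertion follow because $\kappa^c$ is continuous and regular couplings are dense.
\end{proof}

\begin{thm}[The domain is exact]\label{T:sharp}
Let $\theta$ be a coupling of members of $\M$ that has a density but is not regular. Then some coefficient of positive type vanishes on all regular couplings and is positive at $\theta$.
\end{thm}
The proof is in Appendix \ref{A7}. We record two consequences of Theorem \ref{T:main}.

\begin{Corollary}\label{C:local}
Let $\kappa$ be of positive type and vanish under independence. Let $(X,Y)$ be regular, and put $s=\{\kappa(X,X)\kappa(Y,Y)\}^{1/2}$. Then $|\kappa(X,Y)|\le\varrho s$. If $\kappa$ is also nonnegative, then $\kappa(X,Y)\le\varrho^2s$ and
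$$
\big|\kappa(X,Y)-E\la h_2^\mu(X,X'),h_2^\nu(Y,Y')\ra\big|\le\varrho^3s .
$$
\end{Corollary}

\begin{proof}
We have $\|h_0^\mu\|^2=\kappa(\mu\otimes\mu)=0$. For $f\in\B(\mu)$ and small $t$ of either sign, the value of $\kappa$ at the density $1+tf(x)f(y)$ is $t\|\int fh_1^\mu\,d\mu\|^2+O(t^2)$. So $\kappa\ge0$ forces $h_1^\mu=0$. Now use $|\kappa_k(T^\circ)|\le\varrho^k\|h_k^\mu\|\|h_k^\nu\|$ and (\ref{normsum}).
\end{proof}

Thus, on regular distributions near independence, every such nonnegative measure has the form (\ref{dcov}) up to third order, with vector valued dissimilarities (which may be zero).

\begin{Corollary}\label{C:invariant}
Let $\M$ consist of the uniform distribution on $[0,1)$, and let $\kappa$ be of positive type. Suppose that $|\kappa(\phi(X),Y)|=|\kappa(X,Y)|$ for all pairs and all measure preserving Borel bijections $\phi$. Then $\kappa$ is constant on regular couplings.
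\end{Corollary}

\begin{proof}
Let $\phi_n$ exchange the first $n$ binary digits with the next $n$. Testing on dyadic step functions shows that the operators $f\mapsto f\circ\phi_n$ converge weakly to $\Pi$. If $(X,Y)$ is regular, the pairs $(\phi_n(X),Y)$ are therefore regular and converge to independence. By Theorem \ref{T:main}, $\kappa$ is continuous on regular couplings, so $|\kappa(T)|=|\kappa(\Pi)|$ for regular $T$. The segment from $T$ to $\Pi$ consists of regular couplings, and continuity along it gives $\kappa(T)=\kappa(\Pi)$.
\end{proof}

The conflict between this invariance and continuity is known \cite{ms}. Here continuity is a consequence of positivity.

\section{Partial Coefficients and Inference}\label{S4}

\subsection{Conditional independence}
Let $\M=\{\mu\}$, where $\mu$ is not a point mass. Call $(X,Y,Z)$ a \emph{null triple} if its three margins are $\mu$, its density relative to $\mu^3$ is bounded and bounded away from zero, and $X,Y$ are conditionally independent given $Z$. Projection onto $m$ vectors attached to $Z$ subtracts from $\kappa(X,Y)$ a sum of at most $m$ products. The next theorem covers every correction of this form.

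\begin{thm}\label{T:ci}
Let $\kappa$ be of positive type on $\M=\{\mu\}$, not constant on regular couplings, and scaled so that $\kappa(X,X)=1$.
\begin{enumerate}
\item[(i)] If $\mu$ has infinite support, there are no $m<\infty$ and coefficients $a_i,b_i$ such that
$$
\kappa(X,Y)=\sum_{i=1}^m a_i(X,Z)\,b_i(Y,Z)
$$
for all null triples. In particular, $\kappa(X,Y;Z)\ne0$ for some null triple.
\item[(ii)] If $\mu$ has finite support, then $\kappa(X,Y;Z)=0$ for all null triples if and only if, for some integer $j\ge1$, $\kappa(T)=(\det T^\circ)^j$ on all regular couplings.
\end{enumerate}
\end{thm}

\begin{proof}
By Theorem \ref{T:main}, $h_k^\mu\ne0$ for some $k\ge1$. Choose $V$ as in (\ref{nonzero}).

(i) Choose mutually orthogonal subspaces $V_1,V_2,\dots$ of $\B(\mu)$, each with the dimension of $V$. Let $O_n$ map $V$ isometrically onto $V_n$ and vanish on $V^\perp$. For small $\varepsilon_n>0$, the operator $S_n=\Pi+\varepsilon_nO_n$ has density between $1/2$ and $3/2$. We have $S_l^*S_n=\Pi$ for $l\ne n$, and $S_n^*S_n=\Pi+\varepsilon_n^2P_V$. By Theorem \ref{T:main} and (\ref{nonzero}), the matrix $(\kappa(S_l^*S_n))_{l,n\le N}$ is the constant matrix with entries $\|h_0^\mu\|^2$ plus a diagonal matrix with positive diagonal. So its rank is $N$. The proposed identity would bound this rank by $m$ for all $N$.

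(ii) The condition says that $\kappa(ST)=\kappa(S)\kappa(T)$ whenever $S$ and $T$ have positive densities. Powers of the determinant satisfy it. Conversely, substitute $S=\Pi+sA$ and $T=\Pi+tB$, for arbitrary operators $A,B$ on $L_0^2(\mu)$ and small $s,t$:
$$
\sum_l(st)^l\kappa_l(AB)=\sum_{i,l}s^it^l\kappa_i(A)\kappa_l(B).
$$
Since $\kappa_k\ne0$, comparison of coefficients shows that all other $\kappa_i$ vanish and that $\kappa_k$ is multiplicative, with $\kappa_k(I)=1$. Taking for $B$ the adjugate of $A$ gives $\kappa_k(A)\kappa_k(\operatorname{adj}A)=(\det A)^k$. The determinant is an irreducible polynomial, so $\kappa_k$ is a power of it.
\end{proof}

The coefficients in (ii) exist. If $d=\dim L^2_0(\mu)$, then $\det T^\circ$ is (\ref{kk}) for an antisymmetric unit tensor of order $d$, and tensor powers give its powers. For $d\ge2$ they vanish at some dependent regular pairs. Thus a coefficient of positive type on $\{\mu\}$ can both characterize independence and have zero partial covariance on null triples only for binary $\mu$. In that case squared distance correlation, which equals $(\det T^\circ)^2$, has both properties.

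\subsection{Discussion}
Formula (\ref{partial}) sees only three bivariate distributions. A natural remedy is to use $\kappa((Z,X),(Z,Y);Z)$, which sees the whole joint distribution. This fails for coefficients that treat coordinates symmetrically, as distance covariance does. It can succeed if the coordinates are ordered.

\begin{thm}\label{T:aug}
Let $\M$ consist of the distributions of all bounded nonconstant random vectors.
\begin{enumerate}
\item[(i)] Let $\kappa$ be of positive type, with $\kappa(W,W)>0$ for all $W$, and unchanged when the coordinates of one argument are permuted. If $\kappa((Z,X),(Z,Y);Z)=0$ whenever $X,Y$ are conditionally independent given $Z$, then $\kappa$ is constant on the regular couplings with uniform margins on $[0,1)$.
\item[(ii)] There is a covariance series, with a single term of degree two, that equals $\mathcal V^2$ for real variables, vanishes exactly under independence, and satisfies $\kappa((Z,X),(Z,Y);Z)\ge0$, with equality exactly under conditional independence.
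\end{enumerate}
\end{thm}

\begin{proof}
(i) Let $Z$ be uniform and $\phi$ a measure preserving Borel bijection. Put $W=(Z,\phi(Z))$ and $\widetilde W=(\phi(Z),Z)$. Represent these four variables, together with any further variable, by vectors $v(\cdot)$ with inner products $\kappa$. The hypothesis with $X=Y=\phi(Z)$ says that $v(W)$ is a multiple of $v(Z)$. In the same way, $v(\widetilde W)$ is a multiple of $v(\phi(Z))$. Permutation invariance gives $v(W)=v(\widetilde W)\ne0$. As $v(Z)$ and $v(\phi(Z))$ have equal lengths, they agree up to sign. Apply Corollary \ref{C:invariant}.

(ii) Work in $L^2$ of the underlying probability space, and let $L^2(W)$ be the subspace of functions of $W=(W_1,\dots,W_p)$. Let $P_j$ be conditional expectation given $W^j=(W_1,\dots,W_j)$, with $P_0=E$, and let $\Delta_j=P_j-P_{j-1}$. Let $C_j$ be the Hilbert--Schmidt operator whose kernel is minus the double centered distance of $W^j$. By the Fourier formula for Euclidean distance \cite[Lemma 1]{srb07}, for centered $f\in L^2(W^j)$ the number $\la C_jf,f\ra$ is a positive multiple of
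$$
\int_{\mathbb R^j}\big|E[fe^{i\la t,W^j\ra}]\big|^2\,|t|^{-1-j}\,dt .
$$
It is therefore positive unless $f=0$. Consequently
$$
M_W=\sum_{j=1}^p\Delta_jC_j\Delta_j
$$
is a positive operator whose range is dense in the centered functions of $W$. Its kernel is a symmetric centered two point dissimilarity determined by the distribution of $W$.

Define $\kappa(X,Y)=\tr(M_XM_Y)$. For real variables this is (\ref{dcov}). The trace of a product of two positive Hilbert--Schmidt operators is nonnegative, and is zero exactly when their ranges are orthogonal. So $\kappa$ characterizes independence.

By construction $M_{(Z,X)}=M_Z+M_{X|Z}$, where $M_{X|Z}$ is positive with range dense in $L^2(Z,X)\ominus L^2(Z)$. Hence
$$
\kappa((Z,X),(Z,Y);Z)=\tr(M_{X|Z}M_{Y|Z})\ge0 .
$$
Equality means that $E\Cov(f(Z,X),g(Z,Y)\mid Z)=0$ for all square integrable $f,g$. This is conditional independence.
\end{proof}

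The last criterion is due to Daudin \cite{daudin}, and it underlies the kernel test of Zhang et al.\ \cite{kci}. Part (ii) arranges their residual kernels so that the single projection of \cite{sr14} produces them. These dissimilarities involve unknown regressions, so the hardness of testing conditional independence \cite{sp} is not avoided.

\subsection{Inference}
Each term of (\ref{series}) is the mean of a $U$-statistic. Suppose that the margins are known, and let $(X_i,Y_i)$, $i\le n$, be a random sample. Let $\widehat\kappa_{k,n}$ be the average of $\la h_k^\mu(X_{i_1},\dots,X_{i_k}),h_k^\nu(Y_{i_1},\dots,Y_{i_k})\ra$ over all tuples of distinct indices, and put $\widehat\kappa_n=\sum_{k\le\sqrt n}\widehat\kappa_{k,n}$.

\begin{Proposition}\label{P:rate}
Let $\kappa$ be of positive type. Suppose that $(X,Y)$ has density at most $M$ and maximal correlation $\varrho<1$. Put $b=M/(1-\varrho)^2$. For $n\ge4b^2$,
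$$
\big\{E(\widehat\kappa_n-\kappa(X,Y))^2\big\}^{1/2}\le\Big(2\sqrt{b/n}+\varrho^{\sqrt n}\Big)\{\kappa(X,X)\kappa(Y,Y)\}^{1/2}.
$$
\end{Proposition}
See Appendix \ref{A8}. The bound requires no smoothness and does not involve the dimension.

\section{Examples and Applications}\label{S5}

\begin{Example}[The Mantel coefficient]
Assume finite second moments, and let $a_X(x)=E|x-X'|-E|X-X'|$. Then
$$
\Cov(|X-X'|,|Y-Y'|)=2E[a_X(X)a_Y(Y)]+\mathcal V^2(X,Y),
$$
as noted in \cite{sr14}. This is a covariance series with terms of degrees one and two. Double centering removes the term of degree one. By the proof of Corollary \ref{C:local}, no nonnegative coefficient of positive type that vanishes under independence can retain such a term.
\end{Example}

\begin{Example}[Normal pairs]
Let $(X,Y)$ be standard bivariate normal with correlation $r\in(-1,1)$. Products of Hermite polynomials diagonalize $(T^\circ)^{\otimes k}$, with powers of $r$ as eigenvalues. So every coefficient of positive type equals $\sum_j a_jr^j$ on these pairs, with $a_j\ge0$. For functions of Pearson's correlation this is the Schoenberg--Rudin theorem. Since $\varrho=|r|$, Corollary \ref{C:local} also shows that the bound $\mathcal R^2\le r^2$ for distance correlation \cite[Theorem 7]{srb07} holds for every standardized nonnegative coefficient of positive type that vanishes under independence.
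\end{Example}

In the remaining examples both margins are uniform on $[0,1)$.

\begin{Example}[Information measures and Chatterjee's coefficient]
Mutual information, all $f$-informations, and maximal correlation are invariant under bijections of either variable. By Corollary \ref{C:invariant}, no real valued function of any collection of them is of positive type, unless it is constant on regular couplings. The failure found by Jakobsen \cite{jakobsen} therefore cannot be repaired, for continuous variables, by a change of scale.

The coefficient $\xi(X,Y)=6\int_0^1\Var P(Y\ge t\mid X)\,dt$ of \cite{dss,chatterjee} is invariant under bijections of $X$. Let $\bar\xi$ be the sum or the maximum of $\xi(X,Y)$ and $\xi(Y,X)$. Take a dependent regular pair, and $\phi_n$ as in Corollary \ref{C:invariant}. The regular pairs $(\phi_n(X),Y)$ converge to independence, while $\bar\xi(\phi_n(X),Y)\ge\xi(X,Y)>0$. So no strictly increasing function of $\bar\xi$ is of positive type.
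\end{Example}

\begin{Example}[$L^p$ distances from independence]
Let $\sigma_p$ be the $L^p$ norm of $C(s,t)-st$, where $C$ is the copula and $1\le p\le\infty$ \cite{sw}. \emph{Some strictly increasing function of $\sigma_p$ is of positive type if and only if $p$ is an even integer.}

For even $p$, the coefficient $\sigma_p^p$ is a single term of (\ref{series}), with
$$
h_p(x_1,\dots,x_p)=\int_0^1\prod_{i=1}^p(1\{x_i\le s\}-s)\,ds .
$$
Conversely, let $g(\sigma_p)$ be of positive type. Identify a bounded double centered function $a(x,y)$ with its integral operator, and let $N(a)$ be the $L^p$ norm of $\int_0^s\int_0^ta$. Theorem \ref{T:main}, at the density $1+ua$, gives
$$
g(uN(a))=\sum_ku^k\kappa_k(a)\qquad\text{for small }u\ge0 .
$$
Hence $\kappa_k(a)=\gamma_kN(a)^k$ for constants $\gamma_k$. As $g$ is strictly increasing, $\gamma_k\ne0$ for some $k\ge1$, and then $N^k$ is a polynomial.

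Let $a_1,a_2$ be the mixed partial derivatives of smooth functions with disjoint compact supports in $(0,1)^2$ and unit $L^p$ norm. Then $N(a_1+xa_2)^k=(1+|x|^p)^{k/p}$, or $\max(1,|x|)^k$ if $p=\infty$. Its behavior at $x=0$ shows that this is a polynomial only if $p$ is an even integer.

Since $N(-a)=N(a)$, we also have $\gamma_k=0$ for odd $k$. For uniform margins $\mathcal V=2\sigma_2$. Thus the unsquared distance covariance is not of positive type, and the squares in the construction of \cite{sr14} are needed.
\end{Example}

\begin{Example}[Tail dependence]
The upper tail dependence coefficient is $\lim_n E[f_n(X)f_n(Y)]$, where $f_n=\sqrt n\,1_{(1-1/n,1)}$. Taking the limit along a free ultrafilter defines it on all couplings, and it is of positive type. Since $f_n\to0$ weakly, it vanishes when $T$ is compact. Here $\kappa^c=0$, so the remainder in Theorem \ref{T:main} can itself be a useful measure.
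\end{Example}

\section{Summary}\label{S6}

On regular distributions, a measure of dependence that can be partialled by orthogonal projection is a series of covariances of centered dissimilarities. Continuity on that class follows from positivity, and so does estimation at rate $n^{-1/2}$ under the conditions of Proposition \ref{P:rate}. Among distributions with a density, regularity is exactly the condition for the representation to hold for every such measure.

For a common margin with infinite support, the gap between zero partial distance correlation and conditional independence is shared by every inner product that is not constant on regular distributions. Joining the conditioning variable to both arguments can close the gap if the dissimilarities depend on the order of the coordinates.

We have not classified the remainders $\kappa^s$, nor the distributions without a density at which all of them vanish.

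\appendix
\section{Proofs of statements}\label{App}

\subsection{Proof of Lemma \ref{L:examples}}\label{A1}
(i) If the density satisfies $p\le M$, then $T$ is Hilbert--Schmidt. The Markov $\theta$-chain of length $2n$ that starts with type 1 has end density
$$
1+\big\la(TT^*)^{n-1}(p(x,\cdot)-1),\ p(x',\cdot)-1\big\ra\ \ge\ 1-M\varrho^{2n-2}.
$$
The right side is positive for large $n$.

(ii) After invertible affine maps of $X$ and of $Y$, the coordinates form independent standard normal pairs with correlations in $(-1,1)$, together with unmatched independent coordinates. The density is square integrable, so $T$ is compact.

We build a chain coordinatewise. For a pair with correlation $r$, take independent standard normal $\zeta_1,\zeta_2,\zeta_3$, put $c=\cos(\pi/2n)$, and set
$$
X_i=\zeta_1\cos\frac{i\pi}{2n}+\zeta_2\sin\frac{i\pi}{2n},\qquad
Y_i=\frac{r(X_{i-1}+X_i)}{1+c}+\Big(1-\frac{2r^2}{1+c}\Big)^{1/2}\zeta_3 .
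$$
For all large $n$ the square root is real, and $X_0,Y_1,X_1,\dots,Y_n,X_n$ is a chain with independent ends. For unmatched coordinates use independent copies.

(iii) A density bounded below by $\varepsilon$ gives $\varrho\le1-\varepsilon$, so (i) applies. Let $P_n,P_n'$ be conditional expectations on increasing finite partitions that generate the two Borel $\sigma$-fields. For any $T$, the operators $(1-1/n)P_n'TP_n+\Pi/n$ have positive step densities and converge strongly to $T$.\qed

\subsection{Proof of Lemma \ref{L:hilbert}}\label{A2}
We use a Gelfand--Naimark--Segal construction. Form finite linear combinations of symbols $[S]$, where $S:L^2(\mu)\to L^2(\lambda)$ is Markov and $\mu\in\M$. Define the symmetric bilinear form $\la[S],[S']\ra=\kappa(S'^*S)$.

To prove that it is nonnegative we use replicas, a device also found in \cite{robertson}. Given $S_1,\dots,S_m$, let $W$ have distribution $\lambda$. Take variables $X_{a,l}$, for $a\le m$ and $l\le N$, that are conditionally independent given $W$ and such that $(X_{a,l},W)$ has operator $S_a$. Positivity of $\kappa$, with weight $c_a/N$ on $X_{a,l}$, gives
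$$
\sum_{a,b}c_ac_b\,\kappa(S_b^*S_a)+\frac1N\sum_ac_a^2\{\kappa(X_{a,1},X_{a,1})-\kappa(S_a^*S_a)\}\ge0 .
$$
Let $N\to\infty$. We obtain $\HH(\lambda)$ by factoring out the null vectors and completing.

Put $\Gamma(T)[S]=[TS]$ and $v_\mu=[I]$. The four identities hold on formal combinations. To see that $\Gamma(T)$ is a contraction, let $\eta$ be a formal combination with $\|\eta\|\le1$, and put $b_n=\la\Gamma((T^*T)^{2^n})\eta,\eta\ra$. The Cauchy--Schwarz inequality gives $b_n^2\le b_{n+1}$. The sequence is bounded, because $\kappa(X,Y)^2\le\kappa(X,X)\kappa(Y,Y)$ and the right side depends only on the margins. Hence $\|\Gamma(T)\eta\|^2=b_0\le1$. By scaling, $\Gamma(T)$ preserves null vectors, and it extends to a contraction.

Finally, let $\lambda$ be the joint distribution of $X_1,\dots,X_m$, with margins $\mu_i$, and let $(S_if)(x)=f(x_i)$. The pair $(X_i,X_j)$ has operator $S_j^*S_i$. So the coefficient defined by the $w_\mu$ gives the Gram matrix of the vectors $\Gamma(S_i)w_{\mu_i}$.\qed

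\subsection{Proof of Lemma \ref{L:degree}}\label{A3}
\emph{The semigroup.} For $0<t\le1$ let $N_t=tI+(1-t)\Pi$. Then $N_sN_t=N_{st}$ and $N_tT=TN_t$. The operators $\Gamma(N_t)=\Gamma(N_{\sqrt t})^2$ are commuting positive contractions, and so they increase with $t$.

Put $G=\Gamma(N_{1/e})$. Uniqueness of positive square roots gives $\Gamma(N_{e^{-s}})=G^s$ for dyadic rational $s>0$, and monotonicity extends this to all $s>0$. Let $\HH_\infty=\ker G$. On its orthogonal complement, $\Gamma(N_t)=t^L$ with $L=-\log G\ge0$. Every $\Gamma(T)$ intertwines the operators $G$, and hence their spectral projections. A minorized $T$ equals $N_tT'$ with $t<1$ and $T'$ Markov. This proves (i).

\emph{Extension to a cone.} The operators $cT^\circ$, $c>0$, form a convex cone $\C(\lambda,\lambda')$ that contains zero and spans $\A(\lambda,\lambda')$. On the spectral subspaces of $L$ for a fixed bounded Borel set, define
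$$
\widetilde\Gamma(cT^\circ)=c^L\,\Gamma(T).
$$
This is well defined, since $cT^\circ=c'S^\circ$ with $c\le c'$ implies $S=N_{c/c'}T$. The map $\widetilde\Gamma$ preserves products and adjoints.

Let $J_1,\dots,J_n:L_0^2(\lambda)\to L^2_0(\lambda^n)$ be the coordinate embeddings. They belong to $\C$, and $J_i^*J_j=\delta_{ij}I$. For $u\in[0,\infty)^n$ put $J_u=\sum u_iJ_i$. Then
\begin{equation}\label{gram}
\widetilde\Gamma(J_w)^*\,\widetilde\Gamma(J_u)=\la u,w\ra^L\qquad\text{if }\la u,w\ra>0 .
\end{equation}

\emph{The spectrum is integral.} We adapt an argument of FitzGerald and Horn \cite{fh}. Suppose that a nonzero vector has spectral measure $m$ carried by a compact subset of $(l,l+1)$, for an integer $l\ge0$. By (\ref{gram}) with $u=(1,x)$ and $w=(1,y)$, the kernel
$$
F(x,y)=\int(1+xy)^s\,dm(s)
$$
is positive semidefinite on $[0,\infty)$. Take the $j$th forward difference at zero in each variable and let the step tend to zero. This gives
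$$
0\le\partial_x^j\partial_y^jF(0,0)=(j!)^2\int\binom sj\,dm(s).
$$
For $j=l+2$ the integrand is negative, a contradiction. So the spaces $\HH_k=\ker(L-kI)$, $k=0,1,\dots$, span the orthogonal complement of $\HH_\infty$.

\emph{Degree zero.} On $\HH_0$, equation (\ref{gram}) gives $\|\widetilde\Gamma(J_i)\eta-\widetilde\Gamma(J_1+J_2)\eta\|^2=0$ for $i=1,2$. Hence $\Gamma(\Pi)=\widetilde\Gamma(J_1)^*\widetilde\Gamma(J_2)=I$ on $\HH_0(\lambda)$. Then $\Gamma(T)=\Gamma(T\Pi)=\Gamma(\Pi)$, which is (ii).

\emph{Degree $k\ge1$.} On $\HH_k$ the map $\widetilde\Gamma$ is homogeneous of degree $k$. So $\widetilde\Gamma(0)=0$, and (\ref{gram}) holds for all $u,w\ge0$. It follows that
$$
\Big\|\sum_l\alpha_l\widetilde\Gamma(J_{u_l})\eta\Big\|=\Big\|\sum_l\alpha_lu_l^{\otimes k}\Big\|\,\|\eta\| .
$$
Thus $\widetilde\Gamma(J_u)$ is a linear function of $u^{\otimes k}$. For $A_1,\dots,A_n\in\C$ we have $\sum u_iA_i=(\sum A_iJ_i^*)J_u$. Therefore $\widetilde\Gamma(\sum u_iA_i)$ is a homogeneous polynomial of degree $k$ in $u\ge0$.

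If $A_1,\dots,A_n$ are linearly independent, this defines a polynomial on their span. It agrees with $\widetilde\Gamma$ at every $A_0\in\C$ in that span. Indeed, at $\sum_{i=0}^nu_iA_i$ both are polynomials in $u\ge0$, and they agree on a nonempty open set. These polynomials are therefore consistent with one another, and they extend $\widetilde\Gamma$ to a homogeneous polynomial on $\A$. The rules for products and adjoints persist, since they are polynomial identities.

Let $\Gamma[A_1,\dots,A_k]$ be the associated symmetric $k$-linear map. Comparing the coefficients of $s_1\cdots s_kt_1\cdots t_k$ in
$$
\widetilde\Gamma\Big(\sum s_iA_i\Big)\widetilde\Gamma\Big(\sum t_jB_j\Big)=\widetilde\Gamma\Big(\sum s_it_jA_iB_j\Big)
$$
gives (\ref{product}).

\emph{The bound.} For Markov $T_1,\dots,T_k$, polarization gives
$$
k!\,\Gamma[T_1^\circ,\dots,T_k^\circ]=\sum_{D\subset\{1,\dots,k\}}(-1)^{k-|D|}\,\widetilde\Gamma\Big(\sum_{i\in D}T_i^\circ\Big),
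$$
and each term has norm at most $k^k$. By multilinearity,
\begin{equation}\label{crude}
\|\Gamma[A_1,\dots,A_k]\|\le\frac{(2k)^k}{k!}\prod_i\|A_i\|_\A .
\end{equation}
Now take the embeddings $J_1,\dots,J_k$ for $\lambda'$. Put $J=\sum J_i$ and $\Lambda=\Gamma[J_1A_1,\dots,J_kA_k]$. By (\ref{product}),
$$
\Gamma[A_1,\dots,A_k]=\widetilde\Gamma(J)^*\Lambda,\qquad
\Lambda^*\Lambda=\frac1{k!}\,\Gamma[A_1^*A_1,\dots,A_k^*A_k].
$$
Since $\|\widetilde\Gamma(J)\|^2\le k^k$ by (\ref{gram}), inequality (\ref{cstar}) follows from (\ref{crude}).\qed

\subsection{Proof of Lemma \ref{L:kernel}}\label{A4}
Say that a kernel $a(x,y)$ has \emph{bounds} $(\alpha,\beta)$ if $\int|a|\,d\lambda(x)\le\alpha$ and $\int|a|\,d\lambda'(y)\le\beta$ almost everywhere. We need the following fact about its integral operator $A$:
\begin{equation}\label{bounds}
a\text{ double centered with bounds }(c,c)\ \Longrightarrow\ A\in\A,\quad\|A\|_\A\le2c .
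\end{equation}
Indeed, the positive and negative parts $a^\pm$ have the same marginal integrals $m_1(x)$ and $m_2(y)$, and the same total integral $m$. All three are at most $c/2$. The two functions
$$
\frac1c\Big\{a^\pm(x,y)+\frac{(c-m_1(x))(c-m_2(y))}{c-m}\Big\}
$$
are densities of couplings, and their difference is $a/c$. This proves (\ref{bounds}). In particular, $gf^*\in\A$ for bounded centered $f$ and $g$.

Let $\lambda_*$ be uniform on $\{-1,1\}^k$, with coordinate functions $e_1,\dots,e_k$, and put $K_k=\HH_k(\lambda_*)$. For $f=(f_1,\dots,f_k)\in\B(\lambda)^k$ define
$$
\Phi(f)=\sqrt{k!}\;\Gamma[e_1f_1^*,\dots,e_kf_k^*]:\ \HH_k(\lambda)\to K_k .
$$
The $e_i$ are orthonormal, so for $g\in\B(\lambda')^k$ equation (\ref{product}) gives
\begin{equation}\label{phi}
\Phi(g)^*\Phi(f)=\Gamma[g_1f_1^*,\dots,g_kf_k^*],\qquad
\Phi(g)\Gamma(T)=\Phi(T^*g_1,\dots,T^*g_k).
\end{equation}

Let $V\subset\B(\lambda)$ be finite dimensional, with orthonormal basis $(\varphi_j)$. For $\eta\in\HH_k(\lambda)$ put
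$$
U_V\eta=\sum_{j_1,\dots,j_k}\varphi_{j_1}\otimes\dots\otimes\varphi_{j_k}\otimes\Phi(\varphi_{j_1},\dots,\varphi_{j_k})\eta .
$$
By (\ref{phi}), $\|U_V\eta\|^2=\la\Gamma[P_V,\dots,P_V]\eta,\eta\ra$. The operator on the right is self-adjoint and idempotent, so $\|U_V\eta\|\le\|\eta\|$. For $V\subset V'$, multilinearity gives $U_V\eta=P_V^{\otimes k}U_{V'}\eta$. Hence $\|U_{V'}\eta-U_V\eta\|^2=\|U_{V'}\eta\|^2-\|U_V\eta\|^2$, and the net $U_V\eta$ converges. Its limit $U\eta$ has norm at most $\|\eta\|$ and is characterized by
$$
\int f_1(x_1)\cdots f_k(x_k)\,(U\eta)(x)\,d\lambda^k(x)=\Phi(f)\eta,\qquad f\in\B(\lambda)^k .
$$
The second identity in (\ref{phi}) now reads $U\Gamma(T)=(T^\circ)^{\otimes k}U$. The first reads
$$
\Gamma[g_1f_1^*,\dots,g_kf_k^*]=U^*(g_1f_1^*\otimes\dots\otimes g_kf_k^*)\,U .
$$
For a step density, $T^\circ$ is a finite sum of operators $gf^*$ with bounded centered $f,g$. So (\ref{exact}) follows by multilinearity.\qed

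\subsection{Proof of Lemma \ref{L:compact}}\label{A5}
Let $T$ have density $p$, and fix $\varepsilon>0$. Write $\|a\|_{\rm op}$ for the $L^2$ operator norm of a kernel $a$.

\emph{Approximation.} We first show that $\|(p-M)^+\|_{\rm op}\to0$ as $M\to\infty$. This is a case of the order continuity studied by Dodds and Fremlin \cite{df}, and it has a short proof. For nonnegative unit vectors $f,g$ and any $b>0$,
$$
\iint(p-M)^+f(x)g(y)\le b^2\iint(p-M)^++\|1_{\{f>b\}}T^*g\|+\|1_{\{g>b\}}Tf\| .
$$
The sets $\{f>b\}$ and $\{g>b\}$ have measure at most $b^{-2}$. By compactness, the functions $(Tf)^2$ and $(T^*g)^2$ are uniformly integrable. So the last two terms are uniformly small for large $b$. For fixed $b$, the first tends to zero as $M\to\infty$.

Choose $q=\min(p,M)$ with $\|p-q\|_{\rm op}<\varepsilon/3$. Let a bar denote averaging over the cells of a product of finite partitions, chosen so that $\|q-\bar q\|_{L^2}<\varepsilon/3$. Averaging does not increase the operator norm, and
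$$
|p-\bar p|\le(p-q)+|q-\bar q|+(\bar p-\bar q).
$$
Thus $\bar p$ is the step density of a Markov operator $F$. With $r=p-\bar p$, the operator $D$ with kernel $|r|$ has norm less than $\varepsilon$.

\emph{Splitting.} We use the weights of the Schur test to split $r$ into a part with small rows and a part with small columns, in the manner of Varopoulos \cite{varopoulos}. Since $\|D\|<\varepsilon$, the Neumann series gives square integrable functions $w,w'\ge1$ with
$$
w=1+D^*w'/\varepsilon,\qquad w'=1+Dw/\varepsilon .
$$
Put $r_1=r\,1\{w(x)\ge w'(y)\}$ and $r_2=r-r_1$. Then
$$
\int|r_1|\,d\lambda(x)\le\frac{(Dw)(y)}{w'(y)}\le\varepsilon,\qquad
\int|r_2|\,d\lambda'(y)\le\frac{(D^*w')(x)}{w(x)}\le\varepsilon .
$$
As $|r|\le p+\bar p$, the kernels $r_1$ and $r_2$ have bounds $(\varepsilon,2)$ and $(2,\varepsilon)$.

Let $R_1,R_2$ be the operators of their double centered versions, which have bounds $(4\varepsilon,8)$ and $(8,4\varepsilon)$. Both operators are in $\A$ by (\ref{bounds}). Since $r$ is already double centered, $R_1+R_2=T^\circ-F^\circ$. By Fubini's theorem, the kernel of $R_i^*R_i$ is double centered with bounds $(32\varepsilon,32\varepsilon)$. Hence $\|R_i^*R_i\|_\A\le64\varepsilon$.

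\emph{Conclusion.} On $\HH_k$, the difference $\Gamma(T)-\Gamma(F)$ telescopes into $2k$ terms $\Gamma[R_i,A_2,\dots,A_k]$, where each $A_j$ is $T^\circ$ or $F^\circ$. Since $\|A_j^*A_j\|_\A\le1$, inequality (\ref{cstar}) gives
$$
\|\Gamma(T)-\Gamma(F)\|\le16kc_k\sqrt\varepsilon .
$$
Also $\|(T^\circ)^{\otimes k}-(F^\circ)^{\otimes k}\|\le k\varepsilon$. Equation (\ref{exact}) holds for $F$, so letting $\varepsilon\to0$ proves it for $T$.\qed

\subsection{Proof of Lemma \ref{L:linked}}\label{A6}
Call a coupling $\sigma$ \emph{negligible} if $\kappa(\tau)=0$ for every coupling $\tau$ with the same margins such that $\tau\ge\varepsilon\sigma$ for some $\varepsilon>0$. By hypothesis, minorized couplings are negligible.

We claim the following. Let $W,V_1,V_2$ be jointly distributed with margins in $\M$, let $V_1$ and $V_2$ have the same distribution, and let the law of $(V_1,V_2)$ be negligible. Then the average $\sigma$ of the laws of $(W,V_1)$ and $(W,V_2)$ is negligible.

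To prove this, let $\tau=\varepsilon\sigma+(1-\varepsilon)\sigma'$, where $0<\varepsilon<1$ and $\sigma'$ is a coupling. For $N\ge2$ construct $(W,Y_1,\dots,Y_N)$ as a mixture of two cases.
\begin{itemize}
\item With probability $\varepsilon$, choose an ordered pair $i\neq j$ uniformly and give $(W,Y_i,Y_j)$ the law of $(W,V_1,V_2)$. Draw the other $Y_l$ given $W$ according to $\sigma$.
\item With probability $1-\varepsilon$, draw $W$ from its margin, and all $Y_l$ given $W$ according to $\sigma'$.
\end{itemize}
Each $(W,Y_l)$ has law $\tau$. For $i\ne j$, the law of $(Y_i,Y_j)$ dominates a positive multiple of the law of $(V_1,V_2)$, so $\kappa(Y_i,Y_j)=0$. Apply the Cauchy--Schwarz inequality to the vector of $W$ and the sum of the vectors of the $Y_l$:
$$
N^2\kappa(\tau)^2\le N\,\kappa(W,W)\,\kappa(V_1,V_1).
$$
Letting $N\to\infty$ proves the claim.

Now let $\theta$ be linked. There is a $\theta$-chain of even length with negligible end law. By repeating its last two terms, we may assume that its length is a power of two. Given a chain of length $2l$ with negligible end law, start at its midpoint and follow one of its two halves, chosen by a fair coin. This is a $\theta$-chain of length $l$, and its end law is negligible by the claim. Repeating this, we reach length one. Thus $\theta$ or its transpose is negligible, and $\kappa(\theta)=0$.\qed

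\subsection{Proof of Theorem \ref{T:sharp}}\label{A7}
Let $\theta$ have margins $\mu,\nu$ and operator $T$. A \emph{typed variable} is a pair $(X,1)$ where $X$ has distribution $\mu$, or $(X,2)$ where $X$ has distribution $\nu$. We construct a nonnegative positive semidefinite function $q$ of two typed variables that depends only on their types and joint distribution. We then put
$$
\kappa(X,Y)=\sum_{i,j}q((X,i),(Y,j)),
$$
summing over the types that $X$ and $Y$ admit. This coefficient is of positive type, because the vector of $X$ can be taken to be the sum of the vectors of its typed versions.

Suppose that $T$ is not compact. Choose unit vectors $f_n^1\to0$ weakly with $\|Tf_n^1\|\ge\delta>0$, and put $f_n^2=Tf_n^1$. Along a free ultrafilter, let
$$
q((X,i),(Y,j))=\lim_n\big(E[f_n^i(X)f_n^j(Y)]\big)^2 .
$$
This is positive semidefinite by Schur's product theorem. It vanishes on pairs with a compact operator, and $\kappa(\theta)\ge\delta^4$.

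Suppose instead that $\theta$ is not linked. Write $(X,i)\sim(Y,j)$ if the law of $(X,Y)$ is the end law of a $\theta$-chain, possibly of length zero, from type $i$ to type $j$. This relation is reflexive and symmetric. It is also transitive: given $(X,Y,Z)$, draw the interior of one chain conditionally on $(X,Y)$ and that of the other conditionally on $(Y,Z)$, and concatenate them. So its indicator $q$ is positive semidefinite, and $\kappa(\theta)\ge1$.

No $\theta$-chain has a minorized end law. Otherwise, adding Markov steps at its ends, which preserves minorization, would show that $\theta$ is linked. Hence $\kappa$ vanishes on minorized couplings. By Lemma \ref{L:linked}, it vanishes on regular couplings.\qed

\subsection{Proof of Proposition \ref{P:rate}}\label{A8}
The pair is regular by Lemma \ref{L:examples}, so (\ref{series}) holds. Put $a_k=\|h_k^\mu\|\|h_k^\nu\|$. By (\ref{normsum}), $\sum a_k\le\{\kappa(X,X)\kappa(Y,Y)\}^{1/2}$. The bias of $\widehat\kappa_n$ is at most $\sum_{k>\sqrt n}\varrho^ka_k$ in absolute value.

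Condition the kernel of $\widehat\kappa_{k,n}$ on $j$ of its $k$ observations, with values $x=(x_1,\dots,x_j)$ and $y=(y_1,\dots,y_j)$. The conditional expectation has absolute value at most
$$
\varrho^{k-j}\,\|h_k^\mu(x,\cdot)\|\,\|h_k^\nu(y,\cdot)\| .
$$
Its second moment is therefore at most $M^j\varrho^{2(k-j)}a_k^2$. The same bound holds after the kernel is symmetrized, and so it holds for the $j$th Hoeffding projection. Hoeffding's variance formula \cite{hoeffding} weights the second moment of that projection by $\binom kj^2\binom nj^{-1}$.

Use $\binom kj\varrho^{k-j}\le(1-\varrho)^{-j}$ and $\binom nj\ge(n/j)^j$. For $k\le\sqrt n$ and $n\ge4b^2$,
$$
\Var\widehat\kappa_{k,n}\le a_k^2\sum_{j=1}^k\Big(\frac{bj}{n}\Big)^j\le\frac{a_k^2b}{n}\sum_{j\ge1}j2^{1-j}=\frac{4a_k^2b}{n}.
$$
Summing the standard deviations and adding the bias proves the bound.\qed

\end{document}
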